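\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of Conditional Synchronization in Asymmetric Networks of Cucker-Smale Type with Internal Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Cucker-Smale agents with identical internal dynamics and asymmetric weights that are bounded below by a non-increasing function of the size of the flock. Somarakis, Paraskevas, Baras and Motee showed that, under an integral condition on the initial data, the flock stays bounded and its velocities align exponentially for as long as the solution exists. We give a two-step proof of this theorem by one-variable calculus, with the same constants, after two necessary small corrections to its statement. The proof needs no contraction coefficient, Dini derivative, continuation argument or Gronwall inequality. We also give a short proof of global existence for initial velocities in a compact convex invariant set. Finally, an explicit three-agent solution shows that the collision-avoidance theorem of the same paper is false as stated.
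\end{abstract}

\section{INTRODUCTION}

In a consensus network, each of $n$ agents moves its state towards the states of the others. Cucker and Smale \cite{CS} applied this rule to velocities, with weights that decay as the agents separate:
\begin{equation}\label{eq:cs}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j}w_{ij}(x)(v_j-v_i).
\end{equation}
The analysis of \eqref{eq:cs} has to close a loop: the velocities align if the flock stays small, and the flock stays small if the velocities align fast enough.

\subsection{Flocking with Internal Dynamics}
Somarakis, Paraskevas, Baras and Motee \cite{SPBM} add an internal term $g(t,v_i)$ to the acceleration. Let $S$ denote the spread of a configuration, let $\psi(S(x))$ bound the weights from below, and let $K$ bound the rate at which $g$ separates two velocities. Their main synchronization result \cite[Theorem 4]{SPBM} confines the flock to the size $d^*$ at which the integral of $n\psi-K$, started at $S(x^0)$, reaches $S(v^0)$, provided that $n\psi(d^*)>K$.

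Their proof adapts Markov's contraction coefficient to obtain the first of the inequalities
\begin{equation}\label{eq:old}
\tfrac{d}{dt}S(v)\le-\big(n\psi(S(x))-K\big)S(v),\qquad \tfrac{d}{dt}S(x)\le S(v)
\end{equation}
for the Dini derivatives of the spreads. It then shows that the functional $S(v)+\int_0^{S(x)}(n\psi-K)$ does not increase. This step multiplies the second inequality by $n\psi(S(x))-K$, which can be negative. It is therefore valid at first only on a short interval, which has to be continued. Gronwall's inequality finally gives the rate.

\subsection{Our Contributions}
We bound $S(v)$ by an explicit exponential $B$, and $S(x)$ by a primitive $D$ of $B$. Two properties of this pair shorten the proof. First, $\dot D=B$ is an identity, so the sign of $n\psi-K$ does not matter. Second, an exponential is never zero, and this prevents $D$ from taking the value $d^*$. The rate of alignment is then read from the formula for $B$.

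This proves \cite[Theorem 4]{SPBM} under its own hypotheses, one of which is not needed (Theorem \ref{thm:main}). Two details of the printed conclusion are false and are corrected in Remark \ref{rem:compare}. We also prove the companion result \cite[Theorem 6]{SPBM} on compact convex invariant sets (Theorem \ref{thm:inv}). The remaining new theorem of that paper, \cite[Theorem 9]{SPBM}, asserts collision avoidance for a different model. We disprove it with three agents and time-dependent weights (Proposition \ref{prop:col}).

\subsection{Literature Review}
The functional above and the integral form of the flocking condition are due to Ha and Liu \cite{HL}. Motsch and Tadmor extended the method to asymmetric weights; see \cite[Lemma 3.7]{MT11} and \cite[Section 2.1]{MT14}. For $g=0$, our exponential $B$ already appears in \cite[Corollary 2.3]{MT14}. Working with majorants of the two diameters is also an established technique \cite[Section 4.1]{Cotil}.

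It is well known that the contraction coefficient can be replaced by a direct estimate at the extremal agents; see for example \cite{Shv}. Making that replacement in \cite{SPBM} gives the shortest earlier route that we know. That route still differentiates the two nonsmooth spreads, and it still needs the continuation argument and Gronwall's inequality. We keep only its extremal estimate and the change of variables behind the Ha-Liu functional. To these we add the small linear tilt from the textbook proof of the weak maximum principle. The step that we have not seen elsewhere is to change variables along the primitive of $B$, and to deduce confinement from $B>0$.

\section{Preliminaries}

\noindent{\it Notations:} We write $[k]=\{1,\dots,k\}$. There are $n\ge2$ agents, and agent $i$ has state $(x_i,v_i)\in\mathbb R^r\times\mathbb R^r$. Superscripts $(l)$ denote coordinates, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. The spread of $y=(y_1,\dots,y_n)\in\mathbb R^{nr}$ is
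$$S(y)=\max_{i,j\in[n],\,l\in[r]}\big(y_i^{(l)}-y_j^{(l)}\big).$$

\vspace{0.2cm}
\noindent{\it The Expansion Rate:} Let $g(t,\cdot)$ be a $C^1$ vector field defined near the segment from $z$ to $y$. As in \cite{SPBM}, put
$$J_{lh}=\int_0^1\frac{\partial g^{(l)}}{\partial z^{(h)}}\big(t,qy+(1-q)z\big)\,dq,\qquad K(t,l,y,z)=J_{ll}+\sum_{h\ne l}|J_{lh}|.$$
Since $g(t,y)-g(t,z)=J(y-z)$, we have
\begin{equation}\label{eq:g}
g^{(l)}(t,y)-g^{(l)}(t,z)\le K(t,l,y,z)\big(y^{(l)}-z^{(l)}\big)\quad\text{if}\quad y^{(l)}-z^{(l)}=\max_h|y^{(h)}-z^{(h)}|.
\end{equation}

\section{Perturbed Networks of Cucker-Smale Type}

\subsection{Synchronization under Identical Internal Dynamics}
The first model is
\begin{equation}\label{eq:model1}
\dot x_i=v_i,\qquad \dot v_i=g(t,v_i)+\sum_{j\ne i}w_{ij}(t,x)(v_j-v_i),\qquad (x,v)(t_0)=(x^0,v^0).
\end{equation}
The standing assumptions are those of \cite{SPBM}, with continuity understood jointly in all variables.

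\begin{assum}\label{as:g}
For an open set $V\subset\mathbb R^r$, the field $g(t,z)$ and its derivative in $z$ are continuous on $\mathbb R\times V$.
\end{assum}

\begin{assum}\label{as:w}
The weights and their derivatives in $x$ are continuous, and $\psi(S(x))\le w_{ij}(t,x)\le\bar w<\infty$ for $i\ne j$, where $\psi\ge0$ is non-increasing and integrable.
\end{assum}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:g} and \ref{as:w}, let $(x,v)$ be the maximal solution of \eqref{eq:model1}, defined on $[t_0,T)$. Let $K\in\mathbb R$ be an upper bound for $K(t,l,v_i(t),v_j(t))$ over all $t,l,i,j$. Suppose that $d^*\ge S(x^0)$ and $\varepsilon>0$ satisfy
\begin{equation}\label{eq:cond}
S(v^0)=\int_{S(x^0)}^{d^*}\big(n\psi(s)-K\big)\,ds,\qquad n\psi(d^*)\ge K+\varepsilon.
\end{equation}
Then, for every $t\in[t_0,T)$,
$$S(v(t))\le e^{-\varepsilon(t-t_0)}S(v^0)\qquad\text{and}\qquad S(x(t))\le d^*.$$
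The second inequality is strict if $S(v^0)>0$.
\end{thm}

\begin{proof}
Let $\mu(t)=\min_{i\ne j}w_{ij}(t,x(t))$, and define the $C^1$ functions
$$\beta(t)=\exp\int_{t_0}^t(K-n\mu),\qquad B(t)=S(v^0)\beta(t),\qquad D(t)=S(x^0)+\int_{t_0}^tB.$$

\noindent\textit{a) The Velocity Spread Is at Most $B$:} Fix $t\in(t_0,T)$ and $\eta>0$. Among the differences $u=v_i^{(l)}-v_j^{(l)}$ and the times $\tau\in[t_0,t]$, choose a pair that maximizes $u(\tau)/\beta(\tau)-\eta\tau$. At time $\tau$ we have $u=S(v)$. So \eqref{eq:g} applies to $v_i,v_j$, and $v_j^{(l)}\le v_k^{(l)}\le v_i^{(l)}$ for all $k$. Hence, at that time,
\begin{equation}\label{eq:ext}
\dot u\le Ku+\mu\sum_k\big(v_k^{(l)}-v_i^{(l)}\big)-\mu\sum_k\big(v_k^{(l)}-v_j^{(l)}\big)=(K-n\mu)u.
\end{equation}
The maximized function therefore has derivative at most $-\eta$ at $\tau$, which forces $\tau=t_0$. Thus $S(v(t))/\beta(t)\le S(v^0)+\eta(t-t_0)$, and $\eta\to0$ gives $S(v)\le B$.

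\noindent\textit{b) The Function $D$ Never Reaches $d^*$:} Integrating $\dot x_i-\dot x_j=v_i-v_j$ gives $S(x)\le D$, and so $\mu\ge\psi(D)$. If $S(v^0)=0$, then $B=0$ and $D=S(x^0)$, and we are done. Otherwise $\dot D=B>0$, and for every $t\in[t_0,T)$,
$$\int_{S(x^0)}^{D(t)}\big(n\psi(s)-K\big)\,ds=\int_{t_0}^t\big(n\psi(D)-K\big)B\le\int_{t_0}^t(n\mu-K)B=S(v^0)-B(t)<S(v^0).$$
By \eqref{eq:cond}, $D(t)\ne d^*$. Since $D$ is continuous and $D(t_0)\le d^*$, we obtain $S(x)\le D<d^*$ throughout. Consequently $n\mu-K\ge n\psi(d^*)-K\ge\varepsilon$, so $\beta(t)\le e^{-\varepsilon(t-t_0)}$.
\end{proof}

\begin{rem}\label{rem:compare}
Condition \eqref{eq:cond} is hypothesis (2.) of \cite[Theorem 4]{SPBM}. The requirement $d^*\ge S(x^0)$ is implicit there, since the conclusion at $t=t_0$ demands it. Hypothesis (1.) of that theorem asks for $d$ with $S(v^0)<\int_{S(x^0)}^d(n\psi-K)$. We have not used it, nor the bound $\bar w$, nor the integrability of $\psi$ at infinity.

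The printed conclusion differs from ours in two details.
\begin{enumerate}
\item It has the factor $e^{-\varepsilon t}$. This version follows from ours if $t_0\le0$. It fails at $t=t_0$ if $t_0>0$ and $S(v^0)>0$.
\item It asserts $\sup_tS(x(t))<d^*$. For $S(v^0)>0$ the inequality is strict at each time, but the supremum can equal $d^*$, as Example 1 shows.
\end{enumerate}
\end{rem}

The constant $K$ refers to the solution itself. An invariant set provides a value that can be computed in advance. We call $U\subset V$ \emph{$g$-invariant} if every solution of $\dot z=g(t,z)$ that is in $U$ at some time $t\ge t_0$ remains in $U$ afterwards.

\begin{thm}\label{thm:inv}
Under Assumptions \ref{as:g} and \ref{as:w}, let $U\subset V$ be compact, convex and $g$-invariant, with $v_i^0\in U$ for all $i$. Then the solution of \eqref{eq:model1} exists for all $t\ge t_0$, and every $v_i$ stays in $U$. In particular, Theorem \ref{thm:main} applies with $T=\infty$ and
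$$K=\sup_{t\ge t_0}\ \max_{y,z\in U,\ l\in[r]}K(t,l,y,z),$$
provided that this number is finite and \eqref{eq:cond} holds for it.
\end{thm}

\begin{proof}
We use the classical distance argument for invariant sets (cf.\ \cite{Red}). Let $\pi z$ be the point of $U$ nearest to $z$. The function $\delta(z)=\frac12\|z-\pi z\|^2$ is convex and $C^1$, with gradient $z-\pi z$. The solution of the uncoupled equation that starts from $\pi z$ at time $t$ remains in $U$, hence in the half-space $\{y:\langle z-\pi z,y-\pi z\rangle\le0\}$. Therefore $\langle\nabla\delta(z),g(t,\pi z)\rangle\le0$.

Fix $t_1\in(t_0,T)$. Let $L$ be a Lipschitz constant of $g(t,\cdot)$, for $t\in[t_0,t_1]$, on the compact set $U\cup\bigcup_iv_i([t_0,t_1])$. The last inequality and the convexity of $\delta$ give, respectively,
$$\langle\nabla\delta(v_i),g(t,v_i)\rangle\le2L\delta(v_i),\qquad \langle\nabla\delta(v_i),v_j-v_i\rangle\le\delta(v_j).$$
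So $E=\sum_i\delta(v_i)$ satisfies $\dot E\le(2L+n\bar w)E$ and $E(t_0)=0$, whence $E=0$ on $[t_0,t_1]$. The velocities thus stay in $U$ on $[t_0,T)$. If $T$ were finite, $(x,v)$ would remain in a compact subset of $\mathbb R^{nr}\times V^n$, contrary to maximality.
\end{proof}

\subsection{The Protocol for Collision Avoidance}
The second model of \cite{SPBM} is
\begin{equation}\label{eq:model2}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}(w_{ij}+b_{ij})(v_j-v_i),\qquad b_{ij}=-\frac{f_{ij}(\|x_i-x_j\|^2)\langle x_i-x_j,v_i-v_j\rangle}{S(v)}.
\end{equation}
The weights obey Assumption \ref{as:w}. Each $f_{ij}\ge0$ is continuous on $(d_0,\infty)$, integrable at infinity, and not integrable at $d_0>0$. Suppose that all initial distances exceed $d_0$ and that
\begin{equation}\label{eq:cond2}
\frac{S(v^0)}{n}<\frac12\int_{S(x^0)}^\infty\psi(s)\,ds-\max_{i\ne j}\int_{\|x_i^0-x_j^0\|^2}^\infty f_{ij}(s)\,ds.
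\end{equation}
Then \cite[Theorem 9]{SPBM} asserts that the solution is global, keeps all distances above $d_0$, and flocks.

\begin{prop}\label{prop:col}
Let $n=3$, $r=1$, $t_0=0$, $d_0=1$ and $f_{ij}(s)=(s-1)^{-3/2}$. There are time-dependent weights and initial data, satisfying all of these hypotheses, for which the solution of \eqref{eq:model2} has $|x_1(t)-x_2(t)|\to d_0$ as $t\uparrow1$. Hence \cite[Theorem 9]{SPBM} is false as stated.
\end{prop}

The proof is the construction in Example 2.

\section{Examples}

\subsection{Example 1. Sharpness of the Estimates}
In \eqref{eq:model1} take $n=2$, $r=1$, $t_0=0$, $g=0$ and $w_{12}=w_{21}=\frac12$. Let $\psi=\frac12$ on $[0,2]$ and $\psi=0$ beyond, and start from $x^0=(0,0)$, $v^0=(0,1)$. Both hypotheses of \cite[Theorem 4]{SPBM} hold with $K=0$, $d=2$ and $d^*=\varepsilon=1$. The solution has
$$S(v(t))=e^{-t},\qquad S(x(t))=1-e^{-t}.$$
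Thus the velocity bound of Theorem \ref{thm:main} is attained, and $\sup_tS(x(t))=d^*$.

\subsection{Example 2. A Collision in Finite Time}
\begin{proof}[Proof of Proposition \ref{prop:col}]
We prescribe the motion and solve for the weights. For $t\in[0,1]$, put $\sigma=1-t$ and
$$x_1=10t^2-1-\sigma^4,\qquad x_2=10t^2,\qquad x_3=2+50t-10t^2,\qquad v_i=\dot x_i.$$
Then $v_2\le v_1<v_3$, and
$$y:=x_2-x_1=1+\sigma^4,\qquad u:=v_1-v_2=4\sigma^3,\qquad S:=S(v)=50-40t\in[10,50].$$
Set $w_{12}=w_{21}=1$. For $t<1$, agents $1$ and $2$ give each other accelerations of size
$$p=(1+b_{12})u=u+\frac{yu^2}{(y^2-1)^{3/2}S}=u+\frac{16y}{(y+1)^{3/2}S}.$$
The singularity has cancelled: $p$ extends continuously to $[0,1]$, and $0\le p\le6$. With $W_{ij}=w_{ij}+b_{ij}$, the three velocity equations in \eqref{eq:model2} read
$$20-12\sigma^2=-p+W_{13}(S-u),\qquad 20=p+W_{23}S,\qquad -20=-W_{31}(S-u)-W_{32}S.$$
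They hold for
$$W_{13}=\frac{20-12\sigma^2+p}{S-u},\qquad W_{23}=\frac{20-p}{S},\qquad W_{31}=W_{32}=\frac{20}{2S-u}.$$
Each of these functions is continuous on $[0,1]$ and at least $8/50>1/7$.

Agent $3$ stays at distance at least $2$ from the others and moves away from them. Along the prescribed motion, $b_{i3}=b_{3i}$ is therefore continuous and nonpositive on $[0,1]$ for $i=1,2$. For the pairs that involve agent $3$, define $w_{ij}(t)=W_{ij}(t)-b_{ij}(t)$ on $[0,1]$, and extend these functions continuously by constants. All weights are now continuous, bounded, independent of $x$ and greater than $1/7$. So Assumption \ref{as:w} holds with $\psi(s)=\frac17e^{-s/300}$.

The initial data are $x^0=(-2,0,2)$ and $v^0=(4,0,50)$. All initial distances exceed $1$, and \eqref{eq:cond2} holds because
$$\frac{50}{3}<19<\frac{150}{7}e^{-4/300}-\frac{2}{\sqrt3}.$$
The vector field is locally Lipschitz in the state wherever $S(v)>0$ and all distances exceed $1$. The prescribed motion is therefore the unique solution on $[0,1)$, and $x_2-x_1=1+\sigma^4\to1$ as $t\uparrow1$.
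\end{proof}

\section{Discussion}
The velocity equation enters the proof of Theorem \ref{thm:main} only through \eqref{eq:ext}. This makes the following variants easy to check.

\subsection{Other Metrics and Weaker Regularity}
Let $|\cdot|$ be any norm on $\mathbb R^r$, and use $S(y)=\max_{i,j}|y_i-y_j|$ throughout. In step a), take $u=\ell(v_i-v_j)$, where $\ell$ ranges over the compact set of linear functionals of dual norm one. The proof is otherwise unchanged, provided that $K$ satisfies
$$\ell\big(g(t,v_i)-g(t,v_j)\big)\le K|v_i-v_j|\quad\text{whenever}\quad\ell(v_i-v_j)=|v_i-v_j|.$$

For the original spread, the continuity of the weights can also be dropped. Given a locally absolutely continuous solution, take $\mu=\psi(S(x))$. Then $S(v)/\beta$ is the maximum of finitely many locally absolutely continuous functions $u/\beta$. At almost every time its derivative equals that of a maximizing function, which is nonpositive by \eqref{eq:ext}. This gives step a), and step b) is unchanged.

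\subsection{Sparser Topologies}
For continuous nonnegative weights, the coupling terms in \eqref{eq:ext} are at most $-\rho u$, where
$$\rho=\min_{i\ne j}\Big(w_{ij}+w_{ji}+\sum_{k\ne i,j}\min\{w_{ik},w_{jk}\}\Big).$$
To see this, lower $w_{ik}$ and $w_{jk}$ to their minimum for each $k\ne i,j$. The proof therefore runs with $\rho$ in place of $n\mu$.

Suppose now that the lower bound in Assumption \ref{as:w} holds only along the edges of a graph in which any two agents are adjacent or have a common neighbor. Then $\rho\ge\psi(S(x))$, and Theorem \ref{thm:main} holds with $\psi$ in place of $n\psi$. This is the extension stated in \cite[Remark 7]{SPBM}.

\end{document}
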